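# Optimal Data Sharing: A One-Deviation Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform pools data from agents who privately know its quality and sells the resulting estimators back to them. Alaei, Daei Naby, Makhdoumi, and Malekian proved that a *personalized threshold and pricing* mechanism earns the highest revenue among truthful mechanisms. Their proof, like the textbook one, reconstructs the equilibrium utility of every feasible mechanism from its almost-everywhere derivative. We prove the same theorem, under the same assumptions, without that step. The revenue bound comes from a single deviation, in which every type understates its quality by the same amount $h$. We integrate this incentive constraint against the tail of the quality distribution and let $h$ tend to zero. Neither the mechanism nor the equilibrium utility is differentiated. The argument also gives a short treatment of Gaussian mean estimation, including quality distributions whose support reaches zero.

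## 1 Introduction

Firms with related estimation problems can all gain by pooling their data. A platform that does the pooling must decide how much weight each data set deserves, and this depends on a quality that only its owner knows. If the platform also charges for its output, a report of quality affects access, price, and accuracy at the same time. Alaei, Daei Naby, Makhdoumi, and Malekian [1] identified the revenue-maximizing truthful mechanism in this setting. This paper gives a simpler proof of their characterization.

### Overview of the Model and Main Results

Each agent reports a quality. The platform then decides who receives an estimator and what each agent pays. The main theorem of [1] says that, under a regularity condition, the following mechanism is optimal:

- Use the other agents' reports to compute the threshold at which an agent's virtual value crosses zero.
- Serve her if her report reaches that threshold, and charge her the value of the threshold type.

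Checking that this mechanism is truthful is easy. The work lies in bounding the revenue of all other mechanisms. One cannot simply condition on the other agents and appeal to single-buyer pricing. Incentive constraints hold only on average over the other agents, and a false report changes the value of the good.

Our proof obtains the bound from one inequality. Let $U(t,r)$ be the expected utility of an agent with quality $t\in[a,b]$ who reports $r$, and let $\bar F=1-F$ be the tail of her quality distribution. Truthfulness and voluntary participation give

$$\int_a^{b-h}\bar F(r+h)\,U(r+h,r)\,dr\;\le\;\int_a^b \bar F(r)\,U(r,r)\,dr .$$

The two sides agree at $h=0$, so the right derivative of the left side is non-positive there. That derivative is exactly *expected payment minus expected virtual surplus*. It is easy to compute because $h$ moves only the true quality, while the mechanism sees only the report.

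### Related Work

**Data Collaboration.** The model, the mechanism, and the optimality statements in Theorems 1 and 2 are due to [1]. That paper also studies costly effort, which is not treated here.

**Mechanism Design.** Virtual values and their pointwise maximization go back to Myerson [2], and their interpretation as marginal revenues to Bulow and Roberts [3]. Roughgarden and Talgam-Cohen [4] develop the theory for interdependent values. The standard route from incentive constraints to virtual values is the envelope theorem, in the general form of Milgrom and Segal [5]. The proof in [1] establishes a version of it for report-dependent values. That downward constraints suffice to bound revenue is known for linear values; see Moore [6] and the one-sided envelope theorem of Berzack, Oshman, and Talgam-Cohen [7].

**Aggregating Incentive Constraints.** The proof combines two earlier ideas. Summing adjacent downward constraints with tail probabilities as weights is the duality proof of Myerson's bound for finitely many types; see Cai, Devanur, and Weinberg [8], who reach continuous distributions through a separate approximation theorem. Integrating a fixed downward shift and then letting it vanish is a device of Brooks and Du [9], who use it for common-value auctions with exponential signals. The contribution here is the combination. With tail weights, the shift applies directly to an arbitrary density and to values that depend on the report.

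Section 2 recalls the model, and Section 3 states the results. Section 4 compares the proof with the envelope argument, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Environment

We use the setting of [1]. There are $n$ agents with independent private qualities. Quality $q_i$ has distribution $F_i$, density $f_i$, and support a compact interval $\mathcal Q_i$.

**A Data-sharing Mechanism.** At the report profile $\hat{\mathbf q}$, agent $i$ obtains her estimator with probability $x_i(\hat{\mathbf q})\in[0,1]$ and pays $p_i(\hat{\mathbf q})\in\mathbb R$. These functions are measurable, and the expected payments below are finite. No other regularity is imposed on them.

**Accuracy and Values.** When the true profile is $\mathbf q$, agent $i$'s estimator has accuracy $A_i(\mathbf q,\hat{\mathbf q})$. Her value $v_i(\mathbf q,\hat{\mathbf q})$ is a smooth, strictly increasing transformation of this accuracy. We abbreviate $v_i(\mathbf q,\mathbf q)$ to $v_i(q_i,\mathbf q_{-i})$.

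**Assumption 1** (Accuracy Function)**.** *For every agent $i$: (i) the truthful accuracy $A_i(\mathbf q,\mathbf q)$ is non-decreasing in $q_i$; (ii) $A_i(\mathbf q,\hat{\mathbf q})\le A_i(\mathbf q,\mathbf q)$ for all $\mathbf q,\hat{\mathbf q}$; (iii) $A_i$ is of class $\mathcal C^2$.*

**Platform's Problem and Truthful Mechanisms.** If the others are truthful, an agent $i$ with quality $t$ who reports $r$ expects the utility

$$U_i(t,r):=\mathbb E_{\mathbf q_{-i}}\Big[v_i\big([t,\mathbf q_{-i}],[r,\mathbf q_{-i}]\big)\,x_i(r,\mathbf q_{-i})-p_i(r,\mathbf q_{-i})\Big].$$

As in [1, (A.2)–(A.4)], a mechanism is *optimal* if it maximizes $\sum_i\mathbb E[p_i(\mathbf q)]$ subject to

$$U_i(t,r)\le U_i(t,t)\qquad\text{for all } i \text{ and } t,r\in\mathcal Q_i, \tag{IC}$$

$$U_i(t,t)\ge 0\qquad\text{for all } i \text{ and } t\in\mathcal Q_i. \tag{IR}$$

These constraints hold *ex post* if they hold for each fixed $\mathbf q_{-i}$.

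### 2.1 Mean Estimation from Gaussian Signals

In the leading example of [1], agent $i$ wants to estimate coordinate $\theta_i$ of $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\Sigma)$, where $\sigma_i^2:=\Sigma_{ii}>0$. She contributes the signal $s_i=\theta_i+z_i$, with independent noise $z_i\sim\mathcal N(0,\sigma_i^2/q_i)$. Quality zero means that the signal is uninformative. The platform takes the reports at face value and returns the posterior mean of $\theta_i$. The accuracy $A_i$ is minus the mean squared error, and $v_i=1+A_i/\sigma_i^2$.

## 3 Optimal Data-sharing Mechanism

### 3.1 Preliminary Definitions

The *virtual value* of agent $i$ is

$$\phi_{i,\mathbf q_{-i}}(t):=v_i(t,\mathbf q_{-i})-\frac{1-F_i(t)}{f_i(t)}\,\partial_t v_i(t,\mathbf q_{-i}).$$

Only its sign will matter. Where $f_i$ vanishes, we read this sign as that of $f_iv_i-(1-F_i)\,\partial_tv_i$.

**Assumption 2** (Regularity)**.** *Each virtual value is single-crossing at zero: if $\phi_{i,\mathbf q_{-i}}(t)\ge0$, then $\phi_{i,\mathbf q_{-i}}(t')\ge 0$ for all $t'>t$ in $\mathcal Q_i$.*

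### 3.2 The Characterization

**Algorithm 1** (Personalized threshold and pricing [1])**.** Given the reports $\hat{\mathbf q}$, treat each agent $i$ as follows.

1. Set $\bar q_i:=\inf\{t\in\mathcal Q_i:\phi_{i,\hat{\mathbf q}_{-i}}(t)\ge0\}$, where $\inf\emptyset=\infty$.
2. If $\hat q_i\ge\bar q_i$, give her the estimator and charge $v_i(\bar q_i,\hat{\mathbf q}_{-i})$. Otherwise she receives and pays nothing.

**Theorem 1** ([1, Theorem 1])**.** *If Assumptions 1 and 2 hold, then Algorithm 1 is optimal. It also satisfies (IC) and (IR) ex post.*

### 3.3 The Characterization in the Case of Gaussian Signals

In the Gaussian example, the other agents matter to agent $i$ only through the number

$$\kappa:=\frac{\sigma_i^2}{\operatorname{Var}(\theta_i\mid \mathbf s_{-i})}\in[1,\infty),$$

which is a function of their qualities.

**Theorem 2** (cf. [1, Theorem 2])**.** *In the setting of Section 2.1, suppose every hazard rate $f_i/(1-F_i)$ is non-decreasing. Then Algorithm 1 is optimal. Its threshold is*

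$$\bar q_i=\inf\big\{t\in\mathcal Q_i:\ f_i(t)\,(t+\kappa)(t+\kappa-1)\ge 1-F_i(t)\big\},$$

*and its price is $1-1/(\bar q_i+\kappa)$.*

## 4 What Does the Proof No Longer Need?

The revenue bound in [1] rests on a payment identity (Lemma B.1 there), which takes four steps:

1. Show that the equilibrium utility $t\mapsto U_i(t,t)$ is Lipschitz.
2. Invoke Lebesgue's theorem that such a function is differentiable almost everywhere and is the integral of its derivative.
3. Identify that derivative from the upward and downward incentive constraints.
4. Substitute the resulting integral into the payment and exchange the order of integration.

The shortest earlier route we know cites the envelope theorem of [5] and integrates by parts. It has the same four steps, with the first three inside the citation.

The proof in Appendix A replaces these steps by one translation of an integral and one limit. The only regularity it establishes for the equilibrium utility is boundedness. For a continuous density, the limit is an application of bounded convergence, which step 3 also needs. For a general density, it additionally uses continuity of translation in $L^1$. The verification of Algorithm 1 is the usual posted-price argument.

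Using only downward deviations has a second benefit. In the Gaussian example, the error of an agent who reports a fixed positive quality diverges as her true quality tends to zero. So if $0\in\mathcal Q_i$, the uniform bound behind step 1 ([1, (C.2)]) fails. Under-reports cause no such singularity, and the proof below covers this case unchanged.

## 5 Conclusion

Personalized threshold pricing is optimal because no mechanism can earn more while securing participation and deterring every small uniform understatement of quality. Aggregating the incentive constraints before taking a derivative turns this observation into a proof that needs no payment identity.

## References

[1] Saeed Alaei, Ali Daei Naby, Ali Makhdoumi, and Azarakhsh Malekian. Incentivizing data collaboration: A mechanism design approach. 2025. neurips.cc/virtual/2025/129467.

[2] Roger B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

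[3] Jeremy Bulow and John Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 97(5):1060–1090, 1989.

[4] Tim Roughgarden and Inbal Talgam-Cohen. Optimal and robust mechanism design with interdependent values. *ACM Transactions on Economics and Computation*, 4(3):1–34, 2016.

[5] Paul Milgrom and Ilya Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[6] John Moore. Global incentive constraints in auction design. *Econometrica*, 52(6):1523–1535, 1984.

[7] Batya Berzack, Rotem Oshman, and Inbal Talgam-Cohen. Optimal auction design for constrained buyers. *arXiv preprint arXiv:2606.30776*, 2026.

[8] Yang Cai, Nikhil R. Devanur, and S. Matthew Weinberg. A duality-based unified approach to Bayesian mechanism design. In *STOC*, 2016. Full version: arXiv:1812.01577.

[9] Benjamin Brooks and Songzi Du. Optimal auction design with common values: An informationally robust approach. *Econometrica*, 89(3):1313–1360, 2021.

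[10] Walter Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

## Supplementary Materials

## A Proofs of Main Results

### PROOF OF THEOREM 1:

The problem separates across agents, so fix $i$ and drop it from the notation. Write $\mathcal Q_i=[a,b]$, $y=\mathbf q_{-i}$, and $\bar F=1-F$, which vanishes on $[b,\infty)$. Let

$$w(t,r,y):=v_i([t,y],[r,y]),\qquad v(t,y):=w(t,t,y),\qquad v':=\partial_t v .$$

By Assumption 1, $v$ is bounded, and it is $\mathcal C^1$ and non-decreasing in $t$. Moreover, for some constant $L$:

- **(a)** $w(t,r,y)\le v(t,y)$;
- **(b)** $|w(t,r,y)-w(r,r,y)|\le L(t-r)$ whenever $r\le t$;
- **(c)** $\partial_1w(r,r,y)=v'(r,y)$ whenever $a<r<b$.

Here (b) holds because $w$ is $\mathcal C^1$ on a compact box. Fact (c) is the chain rule, since (a) forces $\partial_2w(r,r,y)=0$. Finally, put $\psi:=fv-\bar Fv'$, which has the sign of the virtual value, and define

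$$R:=\mathbb E_y\int_a^b\psi(r,y)^+\,dr .$$

**Algorithm 1 is truthful and earns $R$.** Fix $y$, and let $\tau$ be the threshold.† If $\tau=\infty$, nothing is sold and $\psi(\cdot,y)^+=0$. Otherwise the price $\pi=v(\tau,y)$ does not depend on the agent's report. By monotonicity, the truth gives type $t$ the utility $(v(t,y)-\pi)^+$. Any report $r$ gives either $0$ or $w(t,r,y)-\pi$, and by (a) neither is larger. So (IC) and (IR) hold ex post.

The product rule $(\bar Fv)'=-\psi$, in integrated form, and Assumption 2 show that the expected payment given $y$ is

$$\bar F(\tau)\,v(\tau,y)=\int_\tau^b\psi(r,y)\,dr=\int_a^b\psi(r,y)^+\,dr .$$

**No feasible mechanism earns more than $R$.** Let $(x,p)$ satisfy (IC) and (IR). Its equilibrium utility is bounded, because (IR), (b), and (IC) give

$$0\le U(r,r)\le U(b,r)+L(b-a)\le U(b,b)+L(b-a).$$

For $0<h<b-a$, apply first (IC), with $t=r+h$, and then (IR):

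$$\int_a^{b-h}\bar F(r+h)\,U(r+h,r)\,dr\;\le\;\int_{a+h}^{b}\bar F(t)\,U(t,t)\,dt\;\le\;\int_a^b\bar F(r)\,U(r,r)\,dr .$$

Subtract $\int_a^{b}\bar F(r+h)\,U(r,r)\,dr$ from both ends and divide by $h$. The payments cancel on the left, leaving

$$\int_a^{b-h}\bar F(r+h)\,\mathbb E_y\!\left[\frac{w(r+h,r,y)-w(r,r,y)}{h}\,x(r,y)\right]dr\;\le\;\int_a^b\frac{F(r+h)-F(r)}{h}\,U(r,r)\,dr .$$

Let $h\downarrow0$. By (b) and (c), the quotient on the left is bounded by $L$ and tends to $v'(r,y)$, so bounded convergence applies. The quotient on the right equals $\int_0^1f(r+sh)\,ds$. It tends to $f$ in $L^1$, because $\|f(\cdot+\delta)-f\|_1\to0$ as $\delta\to0$ for every $f\in L^1(\mathbb R)$ [10, Theorem 9.5]. Since $U(r,r)$ is bounded, we obtain

$$\mathbb E_y\int_a^b\bar F\,v'x\,dr\;\le\;\int_a^bf(r)\,U(r,r)\,dr\;=\;\mathbb E_y\int_a^bf\,v\,x\,dr-\mathbb E[p].$$

As $0\le x\le1$, this gives

$$\mathbb E[p]\;\le\;\mathbb E_y\int_a^b\psi\,x\,dr\;\le\;R. \qquad\square$$

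† The threshold is measurable in $y$. By Assumption 2, $\{y:\tau<c\}$ is the union of the sets $\{y:\psi(r,y)\ge0\}$ over those $r<c$ in $[a,b]$ that are rational or equal to $b$.

### PROOF OF THEOREM 2:

We check the properties listed at the start of the preceding proof, together with Assumption 2. Rescale so that $\sigma_i=1$. Given the other signals, $\theta_i$ is normal with some mean $m$ and with variance $1/\kappa$. After the report $r$, the platform returns $(\kappa m+rs_i)/(\kappa+r)$. The error of this estimator is $\big(\kappa(m-\theta_i)+rz_i\big)/(\kappa+r)$, and its two terms are independent and centered. Hence

$$w(t,r,y)=1-\frac{\kappa+r^2/t}{(\kappa+r)^2},\qquad v(t,y)=1-\frac1{\kappa+t}.$$

Here $r^2/t$ is read as $0$ if $r=0$, and as $\infty$ if $t=0<r$.

The function $v$ takes values in $[0,1]$ and is smooth and increasing in $t$. Fact (a) holds because the true posterior mean minimizes the mean squared error. For $t>0$,

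$$\partial_1w(t,r,y)=\frac{r^2}{t^2(\kappa+r)^2}.$$

This lies in $[0,1]$ when $r\le t$ and equals $v'(t,y)$ when $r=t$. Since $w(t,0,y)$ is constant in $t\geq 0$, facts (b) and (c) follow with $L=1$. Finally,

$$(t+\kappa)^2\,\psi(t,y)=f(t)\,(t+\kappa)(t+\kappa-1)-\bar F(t).$$

So $\psi(b,y)\ge0$, and for $t<b$ we have $\psi(t,y)\ge0$ exactly when

$$\frac{f(t)}{\bar F(t)}\,(t+\kappa)(t+\kappa-1)\ge1 .$$

All three factors are non-negative and non-decreasing in $t$, which gives Assumption 2. The proof of Theorem 1 therefore applies, and the formulas for $\psi$ and $v$ give the stated threshold and price. $\square$
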